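# Convex Leading Functions and the Exact Limits of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit paths of stochastic approximation processes with martingale noise whose mean vector field is bounded and Borel. They are exactly the solutions of a differential inclusion defined by convex leading functions, which can be strictly smaller than the inclusions of Krasovskii and Filippov. Processes with small steps, bias and accumulated noise follow its solutions except with exponentially small probability. Conversely, every solution is a limit of unbiased processes, whose noise need not be uniformly bounded. For fields that are piecewise continuous on polyhedral cells, bounded noise and an arbitrarily small total bias suffice. At a conical discontinuity we also decide when bounded, unbiased, nondegenerate noise can hold the process within a distance of the order of the step size. This happens at the unstable equilibrium of the best-response dynamics in Shapley's game.

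## 1 Introduction

This paper identifies the paths that a stochastic approximation process can follow when its mean vector field is discontinuous. Throughout, $F:\mathbb R^k\to\mathbb R^k$ is a Borel map with $\|F\|\le\Lambda$. The processes satisfy
$$X_{n+1}-X_n=\gamma_n\big(F(X_n)+Y_n+U_{n+1}\big).\tag{1.1}$$
The steps $\gamma_n>0$ are deterministic with $\sum\gamma_n=\infty$, the sequences $X,Y,U$ are adapted to a filtration $(\mathcal F_n)$, and $E(U_{n+1}\mid\mathcal F_n)=0$. We call $Y$ the bias and $U$ the noise, and the process is *unbiased* if $Y=0$. For Lipschitz $F$, the ODE method (see Benaïm (1999)) compares $X$ with the solution of
$$\dot x=F(x).\tag{1.2}$$

Two approaches are available when $F$ is discontinuous. Gorodeisky (2008) keeps (1.2) and proves an exponential approximation bound when smooth *leading functions* carry the solution across finitely many discontinuities. This is a sufficient condition. The theory of Benaïm, Hofbauer & Sorin (2005) instead places all limit paths among the solutions of Krasovskii's inclusion
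$$\dot x\in F^K(x):=\bigcap_{r>0}\overline{\operatorname{conv}}\,F(B(x,r));$$
see also Nguyen & Yin (2023). When the laws are absolutely continuous, Borkar & Shah (2023) reduce this to Filippov's inclusion, which disregards null sets.

These inclusions are only outer bounds. For $F=\operatorname{sgn}$ on the line, with $\operatorname{sgn}0=1$, both admit the constant path $0$. Yet the mean of $|X_n|$ grows by at least $\gamma_n$ at step $n$ of every unbiased process. Krasovskii's inclusion is sharp for arbitrary small deterministic perturbations of the state (Hájek (1979)), so a general improvement has to use the martingale property.

Martingale noise cannot lower the mean of a convex function. We show that this is the only additional constraint. Krasovskii's inclusion can be defined by testing velocities against linear functions, and testing against convex functions gives an inclusion $\dot x\in F^\sharp(x)$. We prove the following.

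- Processes with small steps, bias and accumulated noise stay near the solutions of this inclusion, with an exponential bound (Theorem 1).
- Every solution is a limit of unbiased processes (Theorem 2). Uniqueness for $F^\sharp$ is therefore necessary and sufficient for the mean field alone to determine the limit. The noise constructed has vanishing quadratic variation, but need not be uniformly bounded.
- If $F$ is piecewise continuous on the faces of a hyperplane arrangement, the noise can be taken bounded, at the price of an arbitrarily small total bias (Theorem 3).
- At a conical discontinuity, a related convex criterion decides whether bounded, unbiased noise with a bounded density can trap the process (Theorem 4).

The converse statements choose the noise. They do not say which solution a prescribed noise selects.

Several earlier ideas are close to ours. Gorodeisky uses a piecewise linear convex function to drive the process away from the rock-scissors-paper equilibrium. For one hyperplane, the exclusion of repelling sliding motions resembles the "regular" trajectories of Barles, Briani & Chasseigne (2013). Li & Hu (2026) give a bounded-noise counterexample to the avoidance of sharply repulsive points by stochastic subgradient descent. Our duality argument is in the spirit of Strassen (1965), and uses the construction of convex functions in Rockafellar (1966).

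Section 2 states the result for constant paths, and Section 3 sets up the general model. Section 4 proves the two main theorems. Section 5 treats bounded noise, Section 6 gives long-run applications, and Section 7 considers the best-response dynamics.

## 2 A Simple Case

We begin by asking which points can be limits of (1.1). For a convex function $\varphi:\mathbb R^k\to\mathbb R$, let
$$\varphi'(y;v)=\inf_{t>0}\frac{\varphi(y+tv)-\varphi(y)}t$$
be its one-sided directional derivative. A *leading function at $x^*$* is a convex $\varphi$ such that $\varphi'(y;F(y))\ge1$ for all $y$ in a neighborhood of $x^*$. A continuously differentiable function with this property can be replaced by a linear one, so the gain comes from allowing corners.

**Theorem 2.1.** *Let $F$ be bounded and Borel, and let $x^*\in\mathbb R^k$.*

1. *Suppose there is a leading function at $x^*$. Let $X$ satisfy (1.1), with $\gamma_n\to0$ and $Y_n\to0$ almost surely. If $\sup E\|U_n\|^2<\infty$ or $\sum\gamma_n^2E\|U_{n+1}\|^2<\infty$, then $\Pr[X_n\to x^*]=0$.*
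2. *Suppose there is none. For every $\eta>0$ there are steps with $\sum\gamma_n^2<\infty$ and an unbiased process with $\sum\gamma_n^2E\|U_{n+1}\|^2<\infty$ such that $\Pr[X_n\to x^*]\ge1-\eta$.*

The proof is in Section 6.1.

## 3 The General Model

### 3.1 The Deterministic Process

For convex $\varphi:\mathbb R^k\to\mathbb R$, define its *leading speed* by
$$\ell_\varphi(x)=\sup_{r>0}\ \inf_{\|y-x\|<r}\varphi'(y;F(y)).$$
This function is locally bounded and lower semicontinuous.

**Definition 3.1.** Let
$$F^\sharp(x)=\{v\in\mathbb R^k:\ \varphi'(x;v)\ge\ell_\varphi(x)\text{ for every convex }\varphi\}.$$
A *solution* is an absolutely continuous path $\mathbf x$ with $\dot{\mathbf x}(t)\in F^\sharp(\mathbf x(t))$ for almost every $t$. We write $\mathcal S_T(K)$ for the set of solutions on $[0,T]$ that start in $K$.

Using only linear $\varphi$ gives $F^K(x)$. Hence $F(x)\in F^\sharp(x)\subset F^K(x)$, and $F^\sharp(x)=\{F(x)\}$ at continuity points.

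**Lemma 3.2.** *A continuous path $\mathbf x$ is a solution if and only if*
$$\varphi(\mathbf x(t))-\varphi(\mathbf x(s))\ge\int_s^t\ell_\varphi(\mathbf x(u))\,du\tag{3.1}$$
*for all convex $\varphi$ and all $s<t$. Solutions are $\Lambda$-Lipschitz.*

*Proof.* If $\mathbf x$ is absolutely continuous, so is $\varphi\circ\mathbf x$, and its right derivative is $\varphi'(\mathbf x;\dot{\mathbf x})$ wherever $\dot{\mathbf x}$ exists. Thus solutions satisfy (3.1).

Conversely, (3.1) for linear $\varphi$ shows that $\mathbf x$ is $\Lambda$-Lipschitz. At a point $s$ of differentiability, divide (3.1) by $t-s$, let $t\downarrow s$, and use lower semicontinuity. ∎

### 3.2 The Stochastic Approximation Processes

Let $\tau_n=\sum_{i<n}\gamma_i$, and let $\hat X$ be the piecewise affine path with $\hat X(\tau_n)=X_n$. Distances between paths are taken in the supremum norm on $[0,T]$.

**Definition 3.3.** A process (1.1) is a *$(\beta,\delta)$-approximation* on $[0,T]$ if, almost surely,
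$$\gamma_n\le\beta,\qquad\sum\gamma_n\|Y_n\|\le\beta,\qquad\gamma_n\|U_{n+1}\|\le\delta,\qquad\sum\gamma_n^2E(\|U_{n+1}\|^2\mid\mathcal F_n)\le\delta,$$
where $n$ ranges over the indices with $\tau_n<T$.

For noise bounded by a fixed constant, $\delta$ can be taken proportional to the largest step.

On any given ball, a convex function agrees with a globally Lipschitz convex function. After scaling, it will therefore be enough to have the following estimate.

**Lemma 3.4.** *If $\varphi$ is convex and $1$-Lipschitz, there are $\mathcal F_n$-measurable vectors $p_n$ with $\|p_n\|\le1$ such that*
$$\varphi(X_{n+1})-\varphi(X_n)\ge\gamma_n\big(\ell_\varphi(X_n)-\|Y_n\|+p_n\cdot U_{n+1}\big).$$

*Proof.* Put $w=X_n+\gamma_nF(X_n)$, and let $p_n$ be the subgradient of least norm at $w$. Convexity gives $\varphi(w)\ge\varphi(X_n)+\gamma_n\ell_\varphi(X_n)$ and $\varphi(X_{n+1})\ge\varphi(w)+\gamma_np_n\cdot(Y_n+U_{n+1})$. ∎

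We also use the inequality of Freedman (1975). If a real martingale $M$ starts at $0$, has increments bounded by $\delta$, and has conditional variances summing to at most $\delta$, then
$$\Pr[\max_nM_n\ge\alpha]\le\exp\Big(-\frac{\alpha^2}{2\delta(1+\alpha)}\Big).\tag{3.2}$$

## 4 The Limit Paths

### 4.1 The Approximation Result and Its Converse

**Theorem 1.** *Let $F$ be bounded and Borel, let $K$ be nonempty and compact, and let $T,\varepsilon>0$. There exist $\beta,c,C>0$ such that, for every $\delta>0$ and every $(\beta,\delta)$-approximation with $\operatorname{dist}(X_0,K)\le\beta$,*
$$\Pr\big[\operatorname{dist}(\hat X,\mathcal S_T(K))\ge\varepsilon\big]\le Ce^{-c/\delta}.$$

Applied to processes without noise or bias, this shows that a solution starts at every point.

**Theorem 2.** *Let $F$ be bounded and Borel, let $\mathbf x$ be a solution on $[0,T]$, and let $\delta>0$. For every step sequence with $\sup\gamma_n$ sufficiently small, there is an unbiased $(\delta,\delta)$-approximation with these steps such that $X_0=\mathbf x(0)$ and*
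$$\Pr\Big[\sup_{t\le T}\|\hat X(t)-\mathbf x(t)\|\ge\delta\Big]\le\delta.$$

Together they give the exact condition for the mean field to determine the limit.

**Corollary 4.1.** *For a continuous path $\mathbf x$ on $[0,T]$, the following are equivalent.*

1. *$\mathbf x$ is the unique solution starting at $\mathbf x(0)$.*
2. *For every $\varepsilon>0$ there are $\beta,c,C>0$ such that $\Pr[\|\hat X-\mathbf x\|\ge\varepsilon]\le Ce^{-c/\delta}$ for all $(\beta,\delta)$-approximations starting within $\beta$ of $\mathbf x(0)$.*
3. *Every sequence of unbiased $(\delta_j,\delta_j)$-approximations starting at $\mathbf x(0)$, with $\delta_j\to0$, converges to $\mathbf x$ in probability.*

### 4.2 Proof of Theorem 1

Let $\mathcal L$ be the set of $\Lambda$-Lipschitz paths that start in $K$ and lie at distance at least $\varepsilon/2$ from $\mathcal S_T(K)$. It is compact.

Fix $\mathbf z\in\mathcal L$. By Lemma 3.2, there are a $1$-Lipschitz convex $\varphi$, times $s<t$, and $\alpha>0$ with
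$$\varphi(\mathbf z(t))-\varphi(\mathbf z(s))\le\int_s^t\ell_\varphi(\mathbf z(u))\,du-4\alpha.$$
By lower semicontinuity and monotone convergence, there is $r\in(0,\alpha/2)$ with
$$\int_s^t\inf_{B(\mathbf z(u),2r)}\ell_\varphi\,du\ge\int_s^t\ell_\varphi(\mathbf z(u))\,du-\alpha.$$

Suppose that $\|\hat X-\mathbf z\|<r$ and $\Lambda\beta<r$. For each step with $[\tau_n,\tau_{n+1}]\subset[s,t]$, we have $X_n\in B(\mathbf z(u),2r)$ for all $u\in[\tau_n,\tau_{n+1}]$. Summing Lemma 3.4 over these steps gives, for small $\beta$,
$$\sum\gamma_np_n\cdot U_{n+1}\le-4\alpha+\alpha+2r+(4\Lambda+1)\beta\le-\alpha.$$
By (3.2), $\Pr[\|\hat X-\mathbf z\|<r]\le e^{-c/\delta}$ for some $c=c(\mathbf z)>0$.

Cover $\mathcal L$ by finitely many balls $B(\mathbf z_j,r_j/2)$ obtained in this way, and let $r_*$ be half the minimum of $\varepsilon$ and the $r_j$. Let $\mathbf y$ be the path that starts at a point of $K$ nearest to $X_0$ and has velocity $F(X_n)$ on $[\tau_n,\tau_{n+1}]$. Then
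$$\|\hat X-\mathbf y\|\le2\beta+\max_{n:\,\tau_n<T}\Big\|\sum_{i\le n}\gamma_iU_{i+1}\Big\|.$$
For small $\beta$, (3.2) applied to each coordinate shows that this is less than $r_*$, except with probability $2ke^{-c'/\delta}$.

If $\|\hat X-\mathbf y\|<r_*$ and $\operatorname{dist}(\hat X,\mathcal S_T(K))\ge\varepsilon$, then $\mathbf y\in\mathcal L$. Hence $\|\hat X-\mathbf z_j\|<r_j$ for some $j$, and a union bound completes the proof. ∎

### 4.3 Proof of Theorem 2

The proof has three parts. We first convert (3.1) on a short time interval into a flow on a finite set. We then join these flows into a continuous-time Markov chain that keeps pace with $\mathbf x$. Finally, we remove the bias of the chain and discretize time.

#### 4.3.1 The First Step

In the next statement, $m(y)$ represents the time spent at $y$, and $J(y,z)$ the mean number of jumps from $y$ to $z$.

**Proposition 4.2.** *Let $B\subset\mathbb R^k$, $a,b\in B$ and $h>0$. Suppose that every convex $\varphi$ satisfies*
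$$\varphi(b)-\varphi(a)\ge h\inf_{y\in B}\varphi'(y;F(y)).\tag{4.1}$$
*Then for every $\eta>0$ there are a finite set $S\subset B$ containing $a$ and $b$, weights $m(y)>0$ on $S$ with sum $h$, and numbers $J(y,z)\ge0$ for distinct $y,z\in S$, such that*
$$\sum_zJ(y,z)-\sum_zJ(z,y)=\mathbf 1_{y=a}-\mathbf 1_{y=b}\qquad(y\in S),\tag{4.2}$$
$$\sum_y\Big\|m(y)F(y)-\sum_zJ(y,z)(z-y)\Big\|<\eta.\tag{4.3}$$

*Proof.* It suffices to find $m\ge0$, since a small perturbation then makes it positive. Suppose that no such $S,m,J$ exist.

Fix a finite $S\subset B$ containing $a$ and $b$. Let $m\ge0$ range over the weights with sum $h$, and $J\ge0$ over the solutions of (4.2). The families of vectors appearing in (4.3) form a nonempty convex set, which misses the open $\eta$-ball of the norm $\sum_y\|\cdot\|$. By separation, there are vectors $p_y$ with $\|p_y\|\le1$ such that, for all these $m$ and $J$,
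$$\sum_ym(y)\,p_y\cdot F(y)-\sum_{y,z}J(y,z)\,p_y\cdot(z-y)\ge\eta.$$
Concentrate $m$ at a point $y$, and let $J$ count the steps of a finite sequence $a=y_0,y_1,\dots,y_n=b$ in $S$. This gives
$$\sum_{i<n}p_{y_i}\cdot(y_{i+1}-y_i)\le h\,p_y\cdot F(y)-\eta.\tag{4.4}$$

Each inequality (4.4) is a closed condition on finitely many vectors of the unit ball. By Tychonoff's theorem, a single family $(p_y)_{y\in B}$ satisfies (4.4) for all $y\in B$ and all finite sequences in $B$ from $a$ to $b$. Define
$$\varphi(z)=\sup\Big\{\sum_{i<n}p_{y_i}\cdot(y_{i+1}-y_i):\ n\ge1,\ y_0=a,\ y_1,\dots,y_{n-1}\in B,\ y_n=z\Big\}.$$
This is a supremum of $1$-Lipschitz affine functions and is finite at $b$, so it is a finite convex function. Taking $n=1$ shows that $\varphi(a)\ge0$.

Extending a sequence by one point shows that $\varphi(z)\ge\varphi(y)+p_y\cdot(z-y)$ for $y\in B$. Thus $\varphi'(y;F(y))\ge p_y\cdot F(y)$, and (4.4) gives
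$$\varphi(b)-\varphi(a)\le h\,\varphi'(y;F(y))-\eta\qquad(y\in B).$$
This contradicts (4.1). ∎

#### 4.3.2 The Second Step

Let $h=T/N\le1$, $a_i=\mathbf x(ih)$, $r=(\Lambda+1)h$ and $\kappa=h^{-1/2}$. The constants in $O(\cdot)$ below depend only on $\Lambda$ and $T$.

By Lemma 3.2, (4.1) holds with $a=a_i$, $b=a_{i+1}$ and $B=B(a_i,r)$. For $0\le i<N$, let $S_i,m_i,J_i$ be given by Proposition 4.2 with $\eta=h^2$.

The jump rates $J_i(y,z)/m_i(y)$ alone would not control the fluctuations of the travel time, which could come from rare, long delays. We therefore end each stage at an additional rate $\kappa$, and compensate in its initial law. Put
$$\pi_i(y)=\frac{\mathbf 1_{y=a_i}+\kappa m_i(y)}{1+\kappa h}\qquad(y\in S_i),$$
and let $\pi_N$ be the point mass at $a_N$.

Consider the continuous-time chain on the pairs $(i,y)$ with $y\in S_i$, together with a terminal state $(N,a_N)$. We call $i$ the stage and $y$ the position. The chain starts in stage $0$ with law $\pi_0$, and from $(i,y)$ it jumps

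- to $(i,z)$ at rate $J_i(y,z)/m_i(y)$;
- to $(i+1,z)$ at rate $\big(\kappa+\mathbf 1_{y=a_{i+1}}/m_i(y)\big)\pi_{i+1}(z)$.

The *drift* at a state is the sum of the displacements of its jumps, weighted by their rates. Let $e(i,y)$ be $F(y)$ minus the drift at $(i,y)$. Let $t_i$ be the time at which stage $i$ begins.

**Lemma 4.3.** *As $h\to0$:*

1. *$\max_{i\le N}|t_i-ih|\to0$ in probability;*
2. *the expected integral of $\|e\|$ along the chain up to time $t_N$ is $O(\sqrt h)$;*
3. *every jump has length at most $3r$, and the expected sum of the squared lengths is $O(h)$.*

*Proof.* Let $\mu_i(y)$ be the expected time spent at $(i,y)$. Equating the expected numbers of arrivals and departures gives
$$\pi_i(y)+\sum_z\mu_i(z)\frac{J_i(z,y)}{m_i(z)}=\mu_i(y)\Big(\kappa+\frac{\mathbf 1_{y=a_{i+1}}+\sum_zJ_i(y,z)}{m_i(y)}\Big).$$
Since $\kappa>0$, this system has a unique solution. By (4.2) the solution is
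$$\mu_i=\frac{m_i}{1+\kappa h}=\frac{m_i}{1+\sqrt h}.\tag{4.5}$$

1. The durations $\sigma_i=t_{i+1}-t_i$ are independent, with mean $h/(1+\sqrt h)$. From every state, the expected remaining duration of the stage is at most $1/\kappa$. Hence
$$E\sigma_i^2=2E\int_0^{\sigma_i}(\sigma_i-t)\,dt\le2h/\kappa.$$
The variances sum to at most $2T\sqrt h$, and Kolmogorov's maximal inequality gives the claim.

2. All jumps have length at most $3r$, because $S_i\subset B(a_i,r)$ and $\|a_{i+1}-a_i\|\le r$. By (4.5), the jump that ends stage $i$ leaves from $a_{i+1}$ with probability at least $1-\sqrt h$. It also lands at $a_{i+1}$ with probability at least $1-\sqrt h$. Its expected length is therefore at most $6r\sqrt h$. With (4.3), the expected integral of $\|e\|$ is at most $N(h^2+6r\sqrt h)=O(\sqrt h)$.

3. Multiply (4.2) by $\|y-a_i\|^2$ and sum over $y$. Expanding the squares gives
$$\sum_{y,z}J_i(y,z)\|z-y\|^2=\|a_{i+1}-a_i\|^2-2\sum_y(y-a_i)\cdot\sum_zJ_i(y,z)(z-y).$$
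By (4.3), this is at most $r^2+2r(\Lambda h+h^2)$. The jump that ends the stage adds at most $9r^2$. Now use (4.5) and sum over the $N$ stages. ∎

#### 4.3.3 The Last Step

Condition on starting at $a_0$. This event has probability at least $1/2$, so Lemma 4.3 remains valid.

Let $\rho=h^{1/4}$. At each nonterminal state with $e\ne0$, add a *correcting jump* of displacement $\rho e/\|e\|$ and rate $\|e\|/\rho$, leading to a new terminal state. The drift at every nonterminal state $(i,y)$ is now exactly $F(y)$. By Lemma 4.3, a correcting jump occurs with probability $O(h^{1/4})$, and the expected sum of squared jump lengths is $O(h^{3/4})$.

Let $Q$ be the generator of this finite chain. When $\sup\gamma_n$ is small, the matrices $I+\gamma_nQ$ are stochastic. Let $X_n$ be the position of the chain with these transition matrices until it reaches a terminal state. From then on, *switch off* the noise, that is, put $X_{n+1}=X_n+\gamma_nF(X_n)$. The resulting process is unbiased, and
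$$\gamma_n\|U_{n+1}\|\le\max(3r,\rho)+\Lambda\gamma_n.$$

The expected occupation times of the discrete chain, measured on the clock $\tau_n$, solve the same linear system as those of the continuous chain. Hence
$$E\sum\gamma_n^2\|U_{n+1}\|^2=O(h^{3/4}).$$
Switch off the noise also just before the sum of the conditional variances would exceed $\delta$. This happens with probability $O(h^{3/4})/\delta$. For small $h$ and small steps, $X$ is then a $(\delta,\delta)$-approximation.

For fixed $h$, the jump times and successive states of the discrete chain converge in law to those of the continuous chain as $\sup\gamma_n\to0$. Choose first $h$ and then the steps sufficiently small. With probability at least $1-\delta$, the noise is not switched off before stage $N$, and the starting times of all the stages are as close to the times $ih$ as we wish.

During stage $i$ the position is within $r$ of $\mathbf x(ih)$, and after stage $N$ begins it moves with speed at most $\Lambda$. Since $\mathbf x$ is Lipschitz, it follows that $\|\hat X-\mathbf x\|<\delta$ on this event. ∎

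### 4.4 The Role of Convexity

The following example has a unique limit that neither smooth leading functions nor the classical inclusions detect. In the plane, with $\operatorname{sgn}0=1$, let
$$F(x)=\begin{cases}(-1,\,2\operatorname{sgn}x_2)&\text{if }x_1<-|x_2|,\\(1,0)&\text{otherwise.}\end{cases}$$
The three values of $F$ have $0$ in their convex hull, so no continuously differentiable leading function exists at the origin. Krasovskii and Filippov solutions may rest there for any length of time, or slide away along the negative $x_1$-axis.

However, $\varphi(x)=x_1+|x_2|$ satisfies $\varphi'(y;F(y))=1$ everywhere. A solution in our sense that starts at the origin therefore has $\varphi(\mathbf x(t))\ge t$. For $t>0$ it lies in the open set $\{\varphi>0\}$, where $F=(1,0)$. Thus $\mathbf x(t)=(t,0)$ is the only solution, and the exponential bound of Corollary 4.1 holds.

## 5 Bounded Noise

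A finite family of affine hyperplanes divides $\mathbb R^k$ into *faces*, according to whether a point lies on, above or below each hyperplane. Call $F$ *piecewise continuous* if, for some such family, its restriction to each face is uniformly continuous on bounded sets.

**Theorem 3.** *Let $F$ be bounded and piecewise continuous, let $\mathbf x$ be a solution on $[0,T]$, and let $\delta>0$. There exists $M$ such that, for every sufficiently small constant step $\gamma$, there is a $(\delta,\delta)$-approximation with $X_0=\mathbf x(0)$, $\|U_n\|\le M$, and $\Pr[\|\hat X-\mathbf x\|\ge\delta]\le\delta$.*

*Proof.* For almost every $t\in(0,T)$, the velocity $v=\dot{\mathbf x}(t)$ belongs to $F^\sharp(x)$, where $x=\mathbf x(t)$, and is parallel to every hyperplane of the family through $x$. The second property holds because the derivative of a Lipschitz function vanishes almost everywhere on a level set.

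Fix such a $t$, and let $G(z)=\lim_{s\downarrow0}F(x+sz)$. Then $F(x+z)-G(z)\to0$ as $z\to0$. Moreover, $G$ is invariant under dilations and under translations by multiples of $v$.

We claim that $G-v$ satisfies (4.1) on the open unit ball, with $a=b=0$ and $h=1$. Otherwise some convex $\varphi$ has $\varphi'(z;G(z)-v)\ge1$ on that ball. Choose $s$ with $\|sv\|<1$ at which $s\mapsto\varphi(sv)$ is differentiable, and put $\psi=\varphi'(sv;\cdot)$. This function is sublinear, that is, convex and positively homogeneous, and $\psi(-v)=-\psi(v)$. Hence $\psi(z-uv)=\psi(z)-u\psi(v)$ for all $z$ and $u$.

For fixed $z$, fixed $u>0$ and small $\epsilon>0$, convexity gives
$$\varphi\big(sv+\epsilon z+\epsilon u(G(z)-v)\big)-\varphi(sv+\epsilon z)\ge\epsilon u.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$, we obtain $\psi'(z;G(z))\ge1+\psi(v)$. The convex function $\psi(\cdot-x)$ thus has leading speed at least $1+\psi(v)$ at $x$, while its derivative there in the direction $v$ is $\psi(v)$. This contradicts $v\in F^\sharp(x)$ and proves the claim.

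Fix $\eta>0$, and let $S,m,J$ be given by Proposition 4.2 for $G-v$. For large $L$, the numbers $J(y,z)/(Lm(y))$, $y\neq z$, are the transition probabilities of a chain $Z$ on $S$. By (4.2), $m$ is a stationary law, and we start $Z$ from it. For $\tau_n\in[t,t+h]$, put
$$X_n=x+(\tau_n-t)v+L\gamma Z_n.$$
The noise is bounded by $L\operatorname{diam}S$. Since $G(X_n-x)=G(Z_n)$, (4.3) gives $E\|Y_n\|\le2\eta$ when $h$ and then $\gamma$ are small. We also require that $h\le\eta$ and $\|\mathbf x(t+h)-x-hv\|\le\eta h$.

By Vitali's covering theorem, finitely many disjoint closed intervals of this kind cover $[0,T]$ up to measure $\eta$. Use the construction on each of them, drawing the initial states of the chains at time $0$. Elsewhere put $X_n=\mathbf x(\min(\tau_n,T))$, treating the whole discrepancy as bias.

The noise bound $M$ does not depend on $\gamma$. Each step outside the intervals has $\|Y_n\|\le2\Lambda$. Entering and leaving an interval of length $h$ contribute at most $\eta h+O(\gamma)$ to $\sum\gamma\|Y_n\|$. Therefore
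$$E\sum\gamma\|Y_n\|\le(3T+2\Lambda)\eta+O(\gamma),\qquad\|\hat X-\mathbf x\|\le2\Lambda\eta+O(\gamma).$$
Switch off both noise and bias just before the total bias would exceed $\delta$. For small $\eta$ and $\gamma$, Markov's inequality shows that this has probability at most $\delta$. ∎

## 6 Applications

### 6.1 Asymptotic Behavior

*Proof of Theorem 2.1.* 1. There is a $1$-Lipschitz convex $\varphi$ with $\ell_\varphi\ge\alpha>0$ near $x^*$. Under either moment assumption, $\sum\gamma_n^2E\|U_{n+1}\|^2/\tau_{n+1}^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{i<n}\gamma_ip_i\cdot U_{i+1}=o(\tau_n)$ almost surely. On the event $X_n\to x^*$, Lemma 3.4 would then force $\varphi(X_n)\to\infty$, which is impossible.

2. Here $\ell_\varphi(x^*)\le0$ for all convex $\varphi$, so the constant path $x^*$ is a solution. Choose $\delta_j\in(0,1)$ with $\sum2\sqrt{\delta_j}\le\eta$. We build the process in blocks.

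In block $j$, start at $x^*$ and run the process of Theorem 2 with $T=1$, $\delta=\delta_j$, and a constant step $\gamma=1/n_j\le\delta_j$. If it stays within $\delta_j$ of $x^*$ and ends at $y$, put $w=y+\gamma F(y)$ and make one more step of size $\gamma$. This step goes to $x^*$ with probability $1-\sqrt{\delta_j}$, and to $x^*+(w-x^*)/\sqrt{\delta_j}$ otherwise. Its mean is $w$, and its variance is at most $(1+\Lambda)^2\delta_j^{3/2}$.

If a block does not stay within $\delta_j$ of $x^*$, or does not return to $x^*$, switch off the noise forever. The probability that this ever happens is at most $\sum(\delta_j+\sqrt{\delta_j})\le\eta$. Otherwise $X_n\to x^*$. Block $j$ contributes $O(\delta_j)$ to each of the two series in the statement. ∎

Theorem 1 also sharpens the usual long-run tracking property.

**Corollary 6.1.** *Suppose that the noise is uniformly bounded, $\|Y_n\|\le y_n$ for constants $y_n\to0$, and $\sum e^{-c/\gamma_n}<\infty$ for every $c>0$. Almost surely on the event that $X$ is bounded, for every $T$, the distance from $\hat X(t+\cdot)|_{[0,T]}$ to the set of solutions tends to $0$ as $t\to\infty$.*

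*Proof.* Fix a closed ball $K$ and $\varepsilon>0$. For each large integer $j$, apply Theorem 1 with horizon $T+2$, conditionally at the first $\tau_n\ge j$, on the event $X_n\in K$. We can take $\delta$ proportional to the largest step in this time window. Each step belongs to a bounded number of windows, so the probabilities are summable. The Borel–Cantelli lemma completes the proof. ∎

### 6.2 Traps with Nondegenerate Noise

Call the noise *$M$-regular* if $\|U_{n+1}\|\le M$ and its conditional law given $\mathcal F_n$ has a density bounded by $M$. For a smooth field and steps of order $1/n$, an unbiased process with such noise converges to a linearly unstable equilibrium with probability zero (Pemantle (1990)). We now examine what such noise can do at a discontinuity.

Say that $F$ is *conical* at $x^*$ if there are an open cone $D\subset\mathbb R^k\setminus\{0\}$ with Lebesgue-null complement and a continuous map $G:D\to\mathbb R^k$ such that
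$$G(sz)=G(z)\quad(s>0),\qquad F(x^*+z)-G(z)\to0\quad(z\to0,\ z\in D).$$
A *weak leading function* is a sublinear function $\varphi\not\equiv0$ with $\varphi'(z;G(z))\ge0$ for all $z\in D$.

Call $x^*$ a *trap* if there is $M$ with the following property. For every sufficiently small constant step $\gamma$ and every starting point within $\gamma$ of $x^*$, some unbiased process with $M$-regular noise almost surely stays within $M\gamma$ of $x^*$ forever.

**Theorem 4.** *Let $F$ be bounded, Borel, and conical at $x^*$. The following are equivalent.*

1. *There is no weak leading function.*
2. *There is a finite set $W\subset D$ whose convex hull $P$ contains in its interior both $0$ and all the points $w+G(w)$, $w\in W$.*
3. *$x^*$ is a trap.*

*In this case there are $M,\eta>0$ with the following property. Whenever $\gamma_n\le\eta$ and $|\gamma_n/\gamma_{n+1}-1|\le\eta$ for all $n$, and $\|X_0-x^*\|\le\gamma_0$, some unbiased Markov process with $M$-regular noise satisfies $\|X_n-x^*\|\le M\gamma_n$ for all $n$.*

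*Proof.* Take $x^*=0$, and write $Z_n=X_n/\gamma_n$.

*1 implies 2.* The sublinear functions with maximum $1$ on the unit sphere form a compact set, on which $\varphi\mapsto\varphi'(z;G(z))$ is upper semicontinuous. Hence there is a finite $S\subset D$ such that every sublinear $\varphi\not\equiv0$ has $\varphi'(z;G(z))<0$ at some $z\in S$. Enlarge $S$ so that $0$ is interior to its convex hull.

Consider the linear system in the vectors $(p_y)_{y\in S}$ given by
$$p_y\cdot G(y)\ge0,\qquad(p_z-p_y)\cdot z\ge0\quad(y\ne z).$$
For any solution, $p_y$ is a subgradient at $y$ of $\varphi(x)=\max_zp_z\cdot x$. Thus $\varphi'(y;G(y))\ge0$ on $S$, so $\varphi\equiv0$ and all $p_y$ vanish.

Stiemke's theorem (1915) states that if $Ap\ge0$ implies $Ap=0$, then some strictly positive combination of the rows of the matrix $A$ is zero. It provides $m(y)>0$ and $J(y,z)>0$ with
$$m(y)G(y)=\sum_{z\ne y}J(y,z)\,z-\sum_{z\ne y}J(z,y)\,y.$$
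Let $\rho>0$ be the stationary law of the irreducible chain that jumps from $z$ to $y$ at rate $J(y,z)$. Then $\sum_zJ(y,z)\rho_z=\rho_y\sum_zJ(z,y)$. With $w_y=y/\rho_y$, we obtain
$$m(y)G(w_y)=\sum_{z\ne y}J(y,z)\rho_z\,(w_z-w_y).$$
The convex hull of the $w_z$ still contains $0$ in its interior. For small $t>0$, each $w_y+tG(w_y)$ is a convex combination of all the $w_z$ with positive weights, so it is interior as well. Take $W=\{w_y/t:y\in S\}$.

*2 implies 3 and the last assertion.* Property 2 is preserved when $W$ is dilated by a factor greater than $1$, so we may assume that $P\supset B(0,\Lambda+2)$. Choose $r,\eta>0$ small enough that
$$\theta\,(z+F(\gamma z))\in P$$
whenever $\gamma\le\eta$, $|\theta-1|\le\eta$, and either $\|z\|\le1$ or $\operatorname{dist}(z,W)\le r$.

Using a fixed triangulation of $P$, write $(\gamma_n/\gamma_{n+1})(Z_n+F(X_n))$ as a convex combination of points of $W$. Draw $w\in W$ with these weights, and let $Z_{n+1}$ be uniform in $B(w,r)$. Then $E(X_{n+1}\mid\mathcal F_n)=X_n+\gamma_nF(X_n)$. The variables $Z_n$, the noise, and its conditional density are all uniformly bounded.

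*3 implies 1.* Suppose that $\varphi$ is a weak leading function. So is $\max(\varphi,0)$, and we may assume that $\varphi$ is nonnegative and $1$-Lipschitz. Start the trapped process at a unit vector $Z_0\in D$ with $\varphi(Z_0)=2\alpha>0$, and put $V_n=\varphi(Z_n)\in[0,M]$.

Almost surely $Z_n\in D$, so Jensen's inequality gives $E(V_{n+1}\mid\mathcal F_n)\ge V_n-o(1)$, uniformly as $\gamma\to0$. For fixed $n$ and small $\gamma$, we thus have $EV_n\ge3\alpha/2$, and hence $\Pr[V_n\ge\alpha]\ge\alpha/(2M)$.

By homogeneity, the volume of $\{z:\|z\|\le M,\ |\varphi(z)-u|\le s\}$ tends to $0$ with $s$, uniformly in $u\ge\alpha/2$. The density bound therefore gives a constant $c>0$ such that $\operatorname{Var}(V_{n+1}\mid\mathcal F_n)\ge c$ whenever $V_n\ge\alpha$. It follows that
$$EV_{n+1}^2\ge EV_n^2+\frac{c\alpha}{2M}-o(1)$$
for any fixed number of steps. This contradicts $V_n\le M$. ∎

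## 7 Fictitious Play in Games

The best-response field is $F(x)=b(x)-x$, where $b(x)$ is a profile of pure best responses, with ties broken by any Borel rule. We work in the affine hull of the strategy space, and extend $F$ by zero outside the strategy space. With $\gamma_n=1/(N+n)$, an unbiased process (1.1) is fictitious play with unbiased errors in the recorded actions.

Consider first the one-population rock-scissors-paper game studied by Gorodeisky (2008). Its payoff matrix $A$ has zero diagonal, and the loss $l$ exceeds the gain $g$. For $\varphi(y)=\max_i(Ay)_i$, and $i$ the chosen best response,
$$\varphi'(y;F(y))\ge(A(e_i-y))_i=-\varphi(y).$$
This is close to $(l-g)/3>0$ near the equilibrium. By Theorem 2.1, no noise of bounded variance can make the process converge to it.

The answer is different in Shapley's game, the standard example of nonconvergence of fictitious play (Shapley (1964)). Each of two players has the strategies $0,1,2$. A player receives $1$ if his strategy exceeds his opponent's by one modulo $3$, and $0$ otherwise. In the unique equilibrium $x^*$, both players mix uniformly.

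**Theorem 7.1.** *In Shapley's game, and in every $3\times3$ bimatrix game sufficiently close to it, the completely mixed equilibrium $x^*$ is a trap for the best-response field. In particular, there is $M$ such that, for all large $N$ and every start within $1/N$ of $x^*$, some unbiased process with steps $1/(N+n)$ and $M$-regular noise satisfies*
$$\|X_n-x^*\|\le\frac M{N+n}\qquad\text{for all }n.$$

*Proof.* Let $\omega=e^{2\pi i/3}$, and identify a mixed strategy with the complex number $\sum_jx_j\omega^j$. Strategy $j$ has the largest weight in the open sector $C_j$ of angle $120^\circ$ centered on $\omega^j$. The field is conical at $x^*=0$, with $D=(C_0\cup C_1\cup C_2)^2$ and
$$G(\xi,\zeta)=(b(\zeta),b(\xi)),\qquad b=\omega^{j+1}\text{ on }C_j.$$

We use the following observation twice. Let $\psi$ be sublinear on a plane, and consider a convex polygon with $0$ in its interior. Suppose that at every vertex $w$ there is a direction $v$, pointing into the interior, with $\psi'(w;v)\ge0$. Then $\psi\equiv0$. Indeed, otherwise the maximum of $\psi$ on the polygon is positive. It is attained at a vertex and at no interior point, so $\psi'(w;v)<0$ at that vertex.

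Let $\varphi$ be sublinear, with $\varphi'(z;G(z))\ge0$ on $D$. On the diagonal $\xi=\zeta$, take the triangle with vertices $\omega^je^{-i\pi/4}$. At each vertex, $G$ is tangent to the diagonal and makes an angle of $165^\circ$ with the outward radius. The two edges make angles of $150^\circ$ and $210^\circ$, so $G$ points inward. Hence $\varphi$ vanishes on the diagonal. By sublinearity, $\varphi(\xi,\zeta)=\psi(\xi-\zeta)$ for a sublinear $\psi$ on $\mathbb C$.

Now take $\zeta=s\omega\in C_1$ and $\xi=e^{i\pi/4}+s\omega\in C_0$, with $s>0$ small. Then
$$\xi-\zeta=e^{i\pi/4},\qquad b(\zeta)-b(\xi)=\omega^2-\omega=-i\sqrt3,$$
and the second vector makes an angle of $225^\circ$ with the first. Multiplying both coordinates by powers of $\omega$, and exchanging them, gives the same configuration at all six vertices of a regular hexagon. Its edges make angles of $120^\circ$ and $240^\circ$ with the outward radius, so these directions point inward. Hence $\psi\equiv0$.

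There is thus no weak leading function, and Theorem 4 applies. Its second condition involves only finitely many strict best responses and strict inclusions, so it persists under small changes of the payoffs. ∎

The discontinuity is essential here. If the best response is replaced by the logit response with precision $\lambda$, the linearization at $x^*$ has the eigenvalue $-1-\lambda\omega/3$, whose real part is $\lambda/6-1$. For every $\lambda>6$, Pemantle's theorem therefore excludes convergence to $x^*$ under all the noises considered in Theorem 7.1.
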